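# Unconditional Convergence and Sharp Penalty Growth of Parallelizable Riemannian ADMM for Non-convex Pose Graph Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pose graph optimization (PGO) estimates robot poses from noisy relative measurements. The parallelizable Riemannian ADMM (PRADMM) of Chen, Cui, Han and Qi updates all poses in parallel, but its convergence theorem assumes bounded iterates and needs a penalty that depends on their bound. We remove both restrictions. For every dual stepsize in $(0,2)$, the unmodified method converges from every initial point once the penalties exceed an explicit threshold determined by the data and the graph. For $n$ poses and fixed weights and measurement bounds, the threshold is $O(\sqrt n)$ on bounded-degree graphs and $O(\log n)$ on rings, grids and expanders. We show that the first order is optimal in the worst case, and that the second is optimal on grids of dimension at least two. We also obtain an explicit complexity bound and, for isotropic weights, linear convergence for almost all measurements.

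## 1 Introduction

Pose graph optimization is the estimation step of graph-based simultaneous localization and mapping. For large maps one wants methods whose updates are local. PRADMM (Chen et al. 2026) achieves this by duplicating every rotation and translation.

However, its guarantee is conditional. Theorem 2 of that paper proves convergence if the sequence is bounded and the penalty exceeds an expression in the Lipschitz constants on a set containing the sequence. That set depends on the penalty and the initial point. The theorem therefore does not exhibit a penalty that works, or tell how it must grow with the graph. We address both questions.

### 1.1 Related Work

**Pose Graph Optimization.** Chordal initialization (Carlone et al. 2015) supplies starting points, and SE-Sync (Rosen et al. 2019) certifies global optima at low noise. Majorization methods (Fan and Murphey 2021) are distributed and have first-order guarantees. PieADMM (Chen et al. 2025) duplicates only the rotations and has an $O(\varepsilon^{-2})$ complexity bound.

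**Riemannian ADMM.** Non-convex ADMM with dual stepsizes in $(0,2)$ was analyzed by Gonçalves, Melo and Monteiro (2017), Boţ and Nguyen (2020), and Yashtini (2020). Wang, Yin and Zeng (2019) obtain boundedness from coercivity and a globally Lipschitz gradient. Si, Deng and Huang (2026) treat compact manifolds. Lin et al. (2026) prove fixed-penalty convergence and rates for two-block splittings of level-bounded problems with a globally Lipschitz gradient. These results do not cover PRADMM, whose translations are unconstrained and whose split objective has an unbounded Hessian (Table 1).

| Analysis | Smoothness | Bounded iterates | Convergence |
|---|---|---|---|
| Wang et al. (2019) | global | from coercivity | whole sequence under KŁ |
| Si et al. (2026) | on a compact set | from compactness | subsequences |
| Lin et al. (2026) | global | from bounded level sets | whole sequence under KŁ |
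| Chen et al. (2026) | on bounded sets | assumed | whole sequence |
| This paper (PGO) | on bounded sets | proved for every start | whole sequence, with rates |

*Table 1: Guarantees for non-convex ADMM. KŁ is the Kurdyka–Łojasiewicz property.*

**Electrical Flows.** Our lower bound involves the $\ell_1$ norm of electrical flows, studied by Kelner and Maymounkov (2009) and Schild, Rao and Srivastava (2017). The latter paper discusses logarithmic bounds for grids and expanders, and the parallel-path example that we adapt.

### 1.2 Main Contributions

- We prove that PRADMM converges from every initial point under an explicit penalty condition, even with zero proximal terms (Theorem 2). The key step is a small-gain argument, in the sense of Zames (1966), for a heat equation satisfied by the translations.
- We give an explicit complexity bound (Theorem 1) and a linear rate for almost all measurements (Theorem 3).
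- We prove a lower bound on the penalty for every graph (Theorem 4). The threshold is $\Theta(\sqrt n)$ in the worst bounded-degree case and $\Theta(\log n)$ on grids of dimension at least two (Corollary 1).

## 2 Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n\ge2$ vertices and $m$ edges. Parallel edges are allowed and loops are not. The underlying graph is connected and has maximum degree $d$.

Write $\mathbb U$ for the unit quaternions, and identify $\mathbb R^3$ with the pure quaternions. Edge $(i,j)$ carries a measurement $(q_{ij},t_{ij})\in\mathbb U\times\mathbb R^3$. Define

$$\phi(p,q,t,s)=\sum_{(i,j)\in\mathcal E}\|t_j-s_i-q_it_{ij}p_i^*\|_{\Sigma_1}^2+\|p_j^*q_iq_{ij}-1\|_{\Sigma_2}^2 ,$$

where $\Sigma_1=\operatorname{diag}(c,\hat\Sigma)$, $c\ge0$, $\hat\Sigma\succ0$ and $\Sigma_2\succeq0$. The model of Chen et al. (2026) is

$$\min_{(p,t)\in\mathcal M}F(p,t):=\phi(p,p,t,t),\qquad \mathcal M=\mathbb U^n\times\mathbb R^{3n}.$$

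We fix positive bounds $w\ge\|\Sigma_1\|$, $\kappa\ge\|\Sigma_2\|$ and $\ell\ge\max|t_{ij}|$.

## 3 Algorithm

### 3.1 PRADMM

Put $x=(p,t)$, $y=(q,s)$ and $\mu=(\lambda,z)$. We also write $\phi(x,y)$ for $\phi(p,q,t,s)$. The augmented Lagrangian for the constraint $x=y$ is

$$\mathcal L=\phi-\langle\lambda,p-q\rangle+\tfrac{\beta_1}2\|p-q\|^2-\langle z,t-s\rangle+\tfrac{\beta_2}2\|t-s\|^2 .$$

**Algorithm 1 (PRADMM).** Start from any $x^0\in\mathcal M$, $y^0$ and $\mu^0$. Sweep $k\ge1$ has two steps.

1. Minimize $\mathcal L$ successively over $p\in\mathbb U^n$, $q\in\mathbb R^{4n}$, $t$ and $s$, with proximal terms $\frac12\|p-p^{k-1}\|^2_{H_1},\dots,\frac12\|s-s^{k-1}\|^2_{H_4}$.
2. Set $\lambda^k=\lambda^{k-1}-\tau\beta_1(p^k-q^k)$ and $z^k=z^{k-1}-\tau\beta_2(t^k-s^k)$.

Each $H_a\succeq0$ acts as a scalar on each vertex. Any minimizer may be chosen in the $p$-step; the other steps are strongly convex.

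A start is *standard* if $y^0=x^0$, $\mu^0=0$, and $t^0$ minimizes $F(p^0,\cdot)$. Chordal initialization with zero multipliers is an example.

### 3.2 Two Graph Constants

Let $B$ be the incidence matrix, so that $(Bv)_{ij}=v_j-v_i$. Let $\Lambda=B^\top B$, with smallest positive eigenvalue $\lambda_2$. Let $\Pi$ be the orthogonal projection onto the range of $B$. With $\delta_e$ a coordinate vector, define

$$\rho=\max_{e\in\mathcal E}\|\Pi\delta_e\|_1,\qquad \Gamma=\sup_N\max_{e\in\mathcal E}\int_0^\infty\|A\exp(-TA)\delta_e\|_1\,dT,\qquad A=BN^{-1}B^\top .$$

The supremum is over diagonal $N$ with entries in $[1,2]$. Here $\Pi\delta_e$ is the unit electrical flow between the ends of $e$, and $\Gamma$ bounds the total variation of the heat flow that builds it up.

**Lemma 1.**

(i) $1\le\rho\le\Gamma\le6\sqrt{dn}$.

(ii) $\Gamma\le2d(2+\log m)/\lambda_2$.

(iii) Let $\mathcal G$ be a product of $D$ paths or $D$ cycles, each with $\hat n\ge3$ vertices, oriented arbitrarily. Then $\Gamma\le C_D\log n$. If $D\ge2$, also $\rho\ge c_D\log n$. The positive constants depend only on $D$.

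(iv) For every $n\ge8$, some graph with $d=3$ has $\rho\ge\sqrt n/12$.

## 4 Convergence Analysis

Our only assumption concerns the parameters. Any upper bound may be used in place of $\Gamma$.

**Assumption 1.** We have $\tau\in(0,2)$ and, with $\theta=\min\{\tau,2-\tau\}$,

$$\beta_1\ge\frac{1000}{\theta}\max\{d(w\ell^2\Gamma+\kappa),\|H_1\|,\|H_2\|\},\qquad \beta_2\ge\frac{1000}{\theta}\max\{dw\Gamma,\|H_3\|,\|H_4\|\}.$$

### 4.1 Subsequential Convergence

We first show that every run enters one fixed convex set,

$$\mathcal K=\{(p,q,t,s):|p_i|\le1,\ |q_i|\le2,\ |t_j-s_i|\le4\Gamma\ell\ \text{ for all } i\in\mathcal V,\ (i,j)\in\mathcal E\}.$$

**Lemma 2.** Under Assumption 1, every sequence $(x^k,y^k,\mu^k)$ is bounded. There is $k_0\ge1$ such that, for $k\ge k_0$, the set $\mathcal K$ contains $(x^{k-1},y^{k-1})$, the four points reached during sweep $k$, and $(x^k,x^k)$. For a standard start, $k_0=1$.

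Write $\Delta x^k=x^k-x^{k-1}$. Let $\|(p,t)\|_\beta^2=\beta_1\|p\|^2+\beta_2\|t\|^2$, with dual norm $\|\cdot\|_*$. Set

$$S_k^2=\|\Delta x^k\|_\beta^2+\|\Delta y^k\|_\beta^2,\qquad E_k=\|x^k-y^k\|_\beta,\qquad \sigma_k^2=S_k^2+E_k^2 .$$

Our Lyapunov function is

$$\Psi^k=\mathcal L(x^k,y^k,\mu^k)+(4/\theta-3)E_k^2+S_k^2/16 .$$

**Theorem 1.** Let Assumption 1 hold.

(i) For $k\ge k_0$,

$$\Psi^k-\Psi^{k+1}\ge\frac{\sigma_{k+1}^2}{32},\qquad 0\le\Psi^k-F(x^k)\le\frac{4\sigma_k^2}\theta,\qquad\|\operatorname{grad}F(x^k)\|_*\le2\sigma_k .$$

(ii) We have $\sigma_k\to0$. Every limit point is a stationary point of $\mathcal L$, with $\bar x=\bar y$ and $\operatorname{grad}F(\bar x)=0$.

(iii) For a standard start, $\sum_{k\ge1}\|\operatorname{grad}F(x^k)\|_*^2\le256F(x^0)/\theta$.

A standard start has $F(x^0)\le m(w\ell^2+4\kappa)$. Take the penalties at the threshold and fix $d,w,\kappa,\ell,\tau,\|H_a\|$. Then some iterate has root-mean-square gradient per pose at most $\varepsilon$ within $O(\Gamma/\varepsilon^2)$ sweeps.

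### 4.2 Global Convergence

The function $F$ is real analytic. By Łojasiewicz (1963), every $\bar x\in\mathcal M$ therefore has an exponent $\nu\in[\frac12,1)$ and a constant $C$ such that

$$|F(x)-F(\bar x)|^\nu\le C\|\operatorname{grad}F(x)\|\quad\text{near }\bar x. \tag{1}$$

**Theorem 2 (Unconditional finite length).** Let Assumption 1 hold. From every initial point,

$$\sum_{k\ge1}\big(\|\Delta x^k\|+\|\Delta y^k\|+\|\Delta\mu^k\|\big)<\infty ,$$

and the sequence converges to a stationary point $(\bar x,\bar x,\bar\mu)$ of $\mathcal L$. If (1) holds at $\bar x$ with $\nu=\frac12$, the convergence is R-linear. If it holds with $\nu>\frac12$, the error is $O(k^{-(1-\nu)/(2\nu-1)})$.

**Theorem 3.** Let $\hat\Sigma=wI$ and $\Sigma_2=\kappa I$. For almost every collection of measurements in $(\mathbb U\times\mathbb R^3)^m$, PRADMM converges R-linearly from every initial point whenever Assumption 1 holds.

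The exceptional measurements have probability zero under Gaussian and von Mises–Fisher noise.

**Remark 1.** For fixed $H_a\succ0$, the threshold of Chen et al. (2026) is quadratic in the Lipschitz constant. On the data of Theorem 4 below, that constant is already of order at least $\rho$ at the chordal start. Their condition then requires penalties of order at least $n$ on the graphs of Lemma 1(iv), and $\log^2n$ on grids. Assumption 1 requires $\sqrt n$ and $\log n$, and does not assume boundedness.

## 5 Sharpness of the Penalty

In this section, $p_i$ is left unchanged if all of $\mathbb U$ solves its subproblem.

**Theorem 4.** Let $\Sigma_1=wI$ and $\Sigma_2=\kappa I$. Every graph carries measurements with $q_{ij}=1$ and $|t_{ij}|\le\ell$ that have the following property. If

$$\beta_1+\|H_1\|+2\kappa d<4w\ell^2(\rho-2), \tag{2}$$

then the increments of the sequence generated from the chordal start do not tend to zero. This holds for all $\beta_2>0$, $\tau>0$ and $H_2,H_3,H_4$.

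Now fix $\tau\in(0,2)$, $\Sigma_1=\Sigma_2=I$, $\ell=1$ and $H_a=hI$ with $h\ge0$. Let $\beta^*(\mathcal G)$ be the least number such that, whenever $\beta_1=\beta_2>\beta^*(\mathcal G)$, PRADMM converges for all measurements and all starts. Theorems 2 and 4 and Lemma 1 give the following.

**Corollary 1.** For every graph,

$$4\rho-8-2d-h\ \le\ \beta^*(\mathcal G)\ \le\ \frac{1000}\theta\max\{2d\Gamma,h\}.$$

For fixed $d\ge3$, the maximum of $\beta^*$ over graphs with $n$ vertices and degree at most $d$ is $\Theta(\sqrt n)$. On grids and tori of fixed dimension $D\ge2$, $\beta^*=\Theta(\log n)$.

**Remark 2.** The lower bound is a worst-case statement. Its run stays in an invariant set on which every $p_i=\pm1$, and it says nothing about random starts. The two bounds need not match on every graph: a ring has $\rho<2$, while our upper bound there is $O(\log n)$. The constant 1000 is not optimized.

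## 6 Conclusion

PRADMM converges on every pose graph from every start, with penalties that can be chosen in advance. Although each update is local, no penalty independent of the graph size gives this guarantee. The limits are stationary points, and we make no claim of global optimality.

## References

- Attouch, H.; Bolte, J. 2009. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116.
- Bochnak, J.; Coste, M.; Roy, M.-F. 1998. *Real Algebraic Geometry.* Springer.
- Boţ, R. I.; Nguyen, D.-K. 2020. The proximal alternating direction method of multipliers in the nonconvex setting. *Math. Oper. Res.* 45.
- Carlone, L.; Tron, R.; Daniilidis, K.; Dellaert, F. 2015. Initialization techniques for 3D SLAM. *ICRA.*
- Chen, X.; Cui, C.; Han, D.; Qi, L. 2025. Non-convex pose graph optimization in SLAM via proximal linearized Riemannian ADMM. *J. Optim. Theory Appl.* 206: 78.
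- Chen, X.; Cui, C.; Han, D.; Qi, L. 2026. Parallelizable Riemannian alternating direction method of multipliers for non-convex pose graph optimization. *AAAI*; arXiv:2601.15684.
- Davies, E. B. 1997. Non-Gaussian aspects of heat kernel behaviour. *J. London Math. Soc.* 55.
- Fan, T.; Murphey, T. 2021. Majorization minimization methods for distributed pose graph optimization. arXiv:2108.00083.
- Gonçalves, M. L. N.; Melo, J. G.; Monteiro, R. D. C. 2017. Convergence rate bounds for a proximal ADMM with over-relaxation stepsize parameter. arXiv:1702.01850.
- Guillemin, V.; Pollack, A. 1974. *Differential Topology.* Prentice-Hall.
- Kelner, J.; Maymounkov, P. 2009. Electric routing and concurrent flow cutting. arXiv:0909.2859.
- Lin, H.; Yang, J.; Chen, S.; Ma, S. 2026. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172.
- Łojasiewicz, S. 1963. Une propriété topologique des sous-ensembles analytiques réels. *Les Équations aux Dérivées Partielles*, CNRS.
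- Rosen, D. M.; Carlone, L.; Bandeira, A. S.; Leonard, J. J. 2019. SE-Sync. *Int. J. Robot. Res.* 38.
- Schild, A.; Rao, S.; Srivastava, N. 2017. Localization of electrical flows. arXiv:1708.01632.
- Si, W.; Deng, Z.; Huang, W. 2026. A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity. arXiv:2612.03301.
- Stein, E. M. 1970. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory.* Princeton.
- Wang, Y.; Yin, W.; Zeng, J. 2019. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.* 78.
- Yashtini, M. 2020. Multi-block nonconvex nonsmooth proximal ADMM. arXiv:2009.04014.
- Zames, G. 1966. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automat. Control* 11.

# Appendix

Appendix A fixes notation, and Appendix B derives identities from the subproblems. Appendices C, D and E prove the results of Sections 3, 4 and 5.

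## A Notation and Preliminaries

For a vector indexed by vertices or edges, $|\cdot|_\infty$ is the largest Euclidean norm of a block. Write $B=B_+-B_-$, where $B_+$ selects heads and $B_-$ selects tails. Graph matrices act on the index, and $\hat\Sigma$ acts within each block.

**Normalization.** Multiply all translations, including the measurements, by $\sqrt{\beta_2/\beta_1}$, divide $\mathcal L$ by $\beta_1$, and rescale the multipliers. This gives the same iteration with $\beta_1=\beta_2=1$. The matrices $\Sigma_1,H_3,H_4$ are divided by $\beta_2$, and $\Sigma_2,H_1,H_2$ by $\beta_1$.

Appendices B and D.1–D.3 use these units. Assumption 1 becomes

$$d(w\ell^2\Gamma+\kappa)\le\epsilon,\qquad dw\Gamma\le\epsilon,\qquad\|H_a\|\le\epsilon,\qquad \epsilon:=\theta/1000. \tag{3}$$

**Potentials.** For $e=(i,j)$ we have $\Pi\delta_e=B\varphi$ with $\Lambda\varphi=\delta_j-\delta_i$. By the maximum principle, $\varphi$ is smallest at $i$ and largest at $j$. Hence

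$$\max\varphi-\min\varphi=\Pi_{ee}\le1,\qquad\sum_{f\text{ incident to }i}|\Pi_{ef}|=1. \tag{4}$$

## B Detailed Derivations for the Subproblems

For $k\ge1$, define $g^k=(a^k,b^k)$ by

$$a^k=\nabla_q\phi(p^k,q^k,t^{k-1},s^{k-1})+H_2\Delta q^k,\qquad b^k=\nabla_s\phi(x^k,y^k)+H_4\Delta s^k .$$

The optimality conditions for $q$ and $s$, together with the dual update, give

$$x^k-y^k=g^k+\mu^{k-1},\qquad\mu^k=(1-\tau)\mu^{k-1}-\tau g^k. \tag{5}$$

Let $G^k=\big(\nabla_p\phi(p^k,q^{k-1},t^{k-1},s^{k-1}),\nabla_t\phi(p^k,q^k,t^k,s^{k-1})\big)$. By (5), the conditions for $p$ and $t$ read

$$\operatorname{Proj}_{T_{x^k}\mathcal M}\big(G^k+g^k+\Delta y^k+\operatorname{diag}(H_1,H_3)\Delta x^k\big)=0. \tag{6}$$

Put $u^k=t^k-s^k$, $c^k_{ij}=\operatorname{Im}(q_i^kt_{ij}(p_i^k)^*)$ and $r^k=B_+t^k-B_-s^{k-1}-c^k$. Written out, the conditions for $t$ and $s$ are

$$2B_+^\top\hat\Sigma r^k-z^{k-1}+t^k-s^{k-1}+H_3\Delta t^k=0,$$

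$$-2B_-^\top\hat\Sigma(r^k-B_-\Delta s^k)+z^{k-1}-t^k+s^k+H_4\Delta s^k=0 .$$

Adding them eliminates the multiplier:

$$\mathbf N\Delta s^k+H_3\Delta u^k=-2B^\top\hat\Sigma r^k,\qquad\mathbf N:=I+H_3+H_4+2B_-^\top B_-\hat\Sigma. \tag{7}$$

The matrix $\mathbf N$ is block diagonal, because $B_-^\top B_-$ is the diagonal matrix of out-degrees.

Set $v^k=s^k+\mathbf N^{-1}H_3u^k$. Each block of $\mathbf N^{-1}H_3$ is symmetric with eigenvalues in $[0,1]$. Thus $|v_i^k-s_i^k|$ and $|v_i^k-t_i^k|$ are at most $|u_i^k|$. With $\xi^k=Bv^k-r^k$, equation (7) becomes an implicit heat equation:

$$\mathbf N\Delta v^k=-2B^\top\hat\Sigma(Bv^k-\xi^k),\qquad|\xi^k|_\infty\le\ell|q^k|_\infty+2|u^k|_\infty+|\Delta s^k|_\infty. \tag{8}$$

## C Proof of Lemma 1

In this appendix, $t$ and $s$ denote times. Fix $N$ and $e$, and let $P_t=\exp(-tN^{-1}\Lambda)$. This matrix is stochastic, and $NP_t$ is symmetric.

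Put $U_t=P_tN^{-1}B^\top\delta_e=N^{-1}B^\top e^{-tA}\delta_e$. Then

$$Ae^{-tA}\delta_e=BU_t,\qquad N\dot U_t=-\Lambda U_t,\qquad\|U_t\|_1\le\|NU_t\|_1\le2 .$$

In particular, $\|BU_t\|_1\le2d$.

### C.1 Parts (i) and (ii)

Since $\Pi=\int_0^\infty Ae^{-tA}dt$, we have $\rho\le\Gamma$. Also $\rho\ge1$, because $\rho$ is an operator norm of a nonzero projection.

*Large times.* By (4), we may take $|\varphi|_\infty\le\frac12$. We have $BU_t=Ae^{-tA}(BN^{-1/2})N^{1/2}\varphi$ and $\sup_{a\ge0}a^{3/2}e^{-ta}\le0.42\,t^{-3/2}$. Hence

$$\|BU_t\|_1\le\sqrt m\,\|BU_t\|_2\le0.3\sqrt{mn}\,t^{-3/2}. \tag{9}$$

As $m\le dn/2$, the integral over $[n,\infty)$ is at most $0.5\sqrt{dn}$.

*Small times.* We use dissipation of an $\ell_p$ norm, a device that goes back to Stein (1970). Let $\Phi(t)=\sum_iN_i|U_t(i)|^{3/2}$. We have

$$\sum_iN_iU_t(i)^2=\langle\delta_e,Ae^{-2tA}\delta_e\rangle\le\frac1{4t},$$

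so Cauchy–Schwarz gives $\Phi(t)\le(2t)^{-1/2}$. For real $a,b$,

$$(a-b)\big(\operatorname{sgn}(a)\sqrt{|a|}-\operatorname{sgn}(b)\sqrt{|b|}\big)\ge\frac{(a-b)^2}{\sqrt{|a|}+\sqrt{|b|}},$$

where $0/0$ is read as $0$. Apply this on each edge and use Cauchy–Schwarz again:

$$\|BU_t\|_1^2\le-\tfrac23\Phi'(t)\cdot d\sum_i|U_t(i)|^{1/2}\le-\tfrac23\Phi'(t)\,d\sqrt{2n}.$$

Thus $\int_t^{2t}\|BU_s\|_1^2ds\le d\sqrt{n/t}$, and so $\int_t^{2t}\|BU_s\|_1ds\le\sqrt d\,(nt)^{1/4}$. Summing over $t=2^{-j}n$, $j\ge1$, bounds the integral over $[0,n]$ by $5.3\sqrt{dn}$. This proves (i).

For (ii), the nonzero eigenvalues of $A$ lie in $[\lambda_2/2,2d]$. Hence $\|BU_t\|_1\le2d\min\{1,\sqrt m\,e^{-t\lambda_2/2}\}$, and integration gives the claim. ∎

### C.2 Part (iii), upper bound

Here $C$ depends only on $D$. We first prove

$$\|\Lambda P_t\|_{1\to1}\le C/t\qquad(t\ge1). \tag{10}$$

Estimates of this type are classical (see Davies 1997). We include a proof that is uniform in $N$ and $\hat n$. Fix a vertex $x$, and put $f_s=P_s\delta_x$ and $V=\min\{t^{D/2},n\}$.

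*Step 1: size.* The matrices $(N+t\Lambda)^{-1}$ and $(I+t\Lambda)^{-1}$ have nonnegative entries. The resolvent identity then gives, entrywise,

$$0\le(I+tN^{-1}\Lambda)^{-1}=(N+t\Lambda)^{-1}N\le2(I+t\Lambda)^{-1}.$$

The Laplacian of a path or cycle has eigenvalues at least $4j^2/\hat n^2$, $j=0,\dots,\hat n-1$, in increasing order. It has orthonormal eigenvectors with entries at most $\sqrt{2/\hat n}$ in modulus. Therefore

$$\|(I+t\Lambda)^{-D}\delta_x\|_2^2\le\Big(\frac2{\hat n}\sum_{j\ge0}(1+4tj^2/\hat n^2)^{-2}\Big)^D\le\frac CV .$$

The operator $N^{-1}\Lambda$ is self-adjoint in the $N$-weighted inner product. For $s\in[t/2,2t]$, the spectral theorem gives

$$\|f_s\|_2+t^2\|\ddot f_s\|_2\le C\|(I+tN^{-1}\Lambda)^{-D}\delta_x\|_2\le CV^{-1/2}.$$

Since $P_s=P_{s/2}^2$ and $P_s(y,x)\le2P_s(x,y)$, it follows that $|f_s|_\infty\le C/V$ for $s\in[t,2t]$.

*Step 2: tails.* Let $\Theta(y)=\sum_{a=1}^D\cosh(\operatorname{dist}(y_a,x_a)/\sqrt t)$. Coordinate by coordinate,

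$$-\Lambda\Theta\le2(\cosh t^{-1/2}-1)\Theta\le2\Theta/t .$$

Hence $P_s\Theta\le e^{2s/t}\Theta$, and $\sum_yf_s(y)\Theta(y)\le2(P_s\Theta)(x)\le C$ for $s\le2t$.

Let $Z_j$ be the set where $j\le\max_a\operatorname{dist}(y_a,x_a)/\sqrt t<j+1$. Then $|Z_j|\le C(j+1)^DV$ and $\|1_{Z_j}f_s\|_1\le Ce^{-j}$. With Step 1,

$$\|1_{Z_j}f_s\|_2\le Ce^{-j/2}V^{-1/2}\qquad(s\in[t,2t]).$$

*Step 3: the derivative.* Taylor's formula with step $te^{-j/4}$ now gives

$$\|1_{Z_j}\dot f_t\|_2\le Ce^{-j/4}t^{-1}V^{-1/2}.$$

Multiply by $|Z_j|^{1/2}$ and sum over $j$ to obtain $\|\dot f_t\|_1\le C/t$. Since $\Lambda P_t=-N\dot P_t$, this proves (10). The matrix $\Lambda P_t$ is symmetric, so (10) also holds in the $\infty\to\infty$ norm.

*Step 4: gradients.* The matrix $e^{-s\Lambda}$ is a tensor product of doubly stochastic one-dimensional factors. After periodic or even extension, each factor is convolution with the heat kernel of $\mathbb Z$. That kernel is unimodal with maximum at most $Cs^{-1/2}$, so its total variation is at most $Cs^{-1/2}$. Thus $\|Be^{-s\Lambda}\|_{p\to p}\le Cs^{-1/2}$ for $p=1,\infty$.

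The identity

$$BP_t=Be^{-t\Lambda}P_t+\int_0^tBe^{-s\Lambda}\Lambda P_t\,ds$$

and (10) give $\|BP_t\|_{p\to p}\le Ct^{-1/2}$ for both values of $p$. Since $Ae^{-2tA}=(BP_t)N^{-1}(BP_t)^\top$, we get $\|BU_t\|_1\le C/t$ for $t\ge2$.

Use the bound $2d$ on $[0,2]$, the bound $C/t$ on $[2,mn]$, and (9) afterwards. This gives $\Gamma\le C\log n$. ∎

### C.3 Part (iii), lower bound

We discretize the classical example $x_1\log|x|$. Since $\rho\ge1$, we may assume $\hat n\ge20$. Orientations do not affect $\rho$, so we orient edges as $(x,x+e_a)$ and centre the coordinates.

Put $K=\lfloor\hat n/2\rfloor-1$ and $\psi(x)=\max\{0,\log(K/(1+|x|_\infty))\}$. For neighbours $x,y$,

$$\max\{|x|_\infty,|y|_\infty\}\,|\psi(x)-\psi(y)|\le1. \tag{11}$$

Let $\varphi=x_1\psi$ and $\chi=x_2\psi$. Define a flow by

$$J(x,x+e_1)=\chi(x)-\chi(x-e_2),\qquad J(x,x+e_2)=\chi(x-e_1)-\chi(x),$$

and $J=0$ in the other directions. Its support lies inside the box $|x|_\infty\le K$. Differences commute, so $B^\top J=0$.

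By (11), both $B\varphi$ and $J$ are within 1 of $\psi(x)$ on edges $(x,x+e_1)$, and within 1 of zero on all other edges. Thus $\gamma=B\varphi-J$ satisfies $|\gamma|_\infty\le2$ and $\Pi\gamma=B\varphi$. On the edge $(0,e_1)$, $B\varphi$ equals $\log(K/2)$. Hence $\rho\ge\frac12\log(K/2)$. ∎

### C.4 Part (iv)

Let $K\ge2$ be the largest power of two with $2K^2\le n$. Take two complete binary trees with $K$ leaves each. Join corresponding leaves by disjoint paths of length $K$, and join the roots by an edge $e$. This uses $K^2+3K-2\le n$ vertices. Attach the remaining ones as a pendant path at a leaf.

Without $e$, the resistance between the roots is less than $1+1+1=3$. At least a quarter of the unit current between the roots therefore crosses the long paths. Hence $\rho\ge K/4\ge\sqrt n/12$. ∎

## D Proofs for Section 4

### D.1 Proof of Lemma 2

For a sequence of block vectors, let $[\,\cdot\,]$ have one of two meanings:

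- **(a)** the maximum of $|\cdot|_\infty$ over the indices $k\le K$ at which the sequence is defined;
- **(b)** the limit superior of $|\cdot|_\infty$.

With meaning (a), the estimates below hold up to additive constants that depend on the start but not on $K$. These constants vanish for a standard start. Meaning (b) is used only after boundedness is known, and then the estimates hold as written. Put

$$X=\ell[q]+2[u]+[\Delta s].$$

*Step 1: the heat equation.* Take the component of (8) along an eigenvector of $\hat\Sigma$ with eigenvalue $\eta/2>0$. By (3), $\mathbf N$ acts on this component as a diagonal matrix $N$ with entries in $[1,2]$. With $A=BN^{-1}B^\top$ and $W=(I+\eta A)^{-1}$, we obtain

$$Bv^k=W^kBv^0+\sum_{j=1}^k\eta AW^j\xi^{k+1-j}. \tag{12}$$

We have

$$W^j=\int_0^\infty\frac{T^{j-1}e^{-T}}{(j-1)!}\,e^{-T\eta A}\,dT,$$

and the scalar weights sum to 1 over $j\ge1$. Hence $\sum_{j\ge1}\|\eta AW^j\delta_e\|_1\le\Gamma$ for every edge $e$. The matrices $AW^j$ are symmetric, so this also bounds the rows.

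The term $W^kBv^0$ tends to zero, because $A$ is positive definite on the range of $B$. For a standard start, $Bv^0=\Pi c^0$, so this term equals $\sum_{j>k}\eta AW^jc^0$. Since $|c^0|_\infty\le\ell\le X$, it is then covered by the same kernel bound.

Combining the three components with (8) gives

$$[Bv]\le\sqrt3\,\Gamma X .$$

On an edge $(i,j)$, each of $t_j^k-s_i^k$, $t_j^k-s_i^{k-1}$ and $t_j^k-t_i^k$ has norm at most $|Bv^k|_\infty+2|u^k|_\infty+|\Delta s^k|_\infty$. These gaps, and the translation residuals occurring in $a^k$, $b^k$ and $r^k$, therefore all satisfy

$$[\,\cdot\,]\le[Bv]+X\le3\Gamma X. \tag{13}$$

*Step 2: the feedback.* Since $|1-\tau|=1-\theta$, equation (5) gives $[\lambda]\le\frac\tau\theta[a]$ and $[z]\le\frac\tau\theta[b]$. As $\tau+\theta\le2$, it also gives

$$[q]\le1+\tfrac2\theta[a],\qquad[u]\le\tfrac2\theta[b].$$

From the definitions of $a,b$ and from (3), (7) and (13),

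$$\begin{aligned}
\ell[a]&\le6dw\ell^2\Gamma X+2d\kappa(X+\ell)+2\epsilon X\le8\epsilon X+2\epsilon\ell,\\
[b]&\le6dw\Gamma X+\epsilon[\Delta s]\le7\epsilon X,\\
[\Delta s]&\le6dw\Gamma X+2\epsilon[u]\le7\epsilon X.
\end{aligned}$$

Consequently,

$$X\le\ell+\frac{4\epsilon}\theta\ell+\frac{(16+28+7)\epsilon}\theta X=1.004\,\ell+0.051X. \tag{14}$$

*Step 3: conclusion.* With meaning (a), (14) bounds $X$ uniformly in $K$. Thus $q,u,Bv,\lambda,z$ are bounded. By (8), $\sum_i\mathbf N_iv_i^k$ does not depend on $k$. Since the graph is connected, $v$ is bounded, and so are $t$ and $s$.

With meaning (b), (14) now gives $X<1.06\,\ell$. Hence $[q]<2$, and the gaps in (13) are eventually below $4\Gamma\ell$. For a standard start, the same bounds hold with meaning (a) for every $K$. ∎

### D.2 Proof of Theorem 1

*Smoothness on $\mathcal K$.* Along any line,

$$\big|(\|r\|_\Sigma^2)''\big|\le2\|\Sigma\|\big(|r'|^2+|r||r''|\big).$$

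Let $Z$ be the squared norm of the direction in the variables of one residual. On $\mathcal K$ we have the following bounds.

- A translation residual satisfies $|r|\le6\Gamma\ell$, $|r'|^2\le(2+5\ell^2)Z$ and $|r''|\le\ell Z$.
- A rotation residual satisfies $|r|\le3$, $|r'|^2\le5Z$ and $|r''|\le Z$.

Each variable occurs in at most $d$ edges. Hence, on $\mathcal K$,

$$\|\nabla^2\phi\|\le d(4w+22w\ell^2\Gamma+16\kappa)\le L:=26\epsilon .$$

As $\mathcal K$ is convex, $\nabla\phi$ is $L$-Lipschitz there. For $k\ge k_0$, this gives

$$\|g^k-\nabla_y\phi(x^k,y^k)\|\le(L+\epsilon)S_k. \tag{15}$$

*(i)* We bound dual steps by primal steps, as in the works on dual stepsizes in $(0,2)$ cited in Section 1.1. By (5),

$$x^{k+1}-y^{k+1}=(1-\tau)(x^k-y^k)+g^{k+1}-g^k .$$

Since $2L+\epsilon\le\theta/16$, (15) implies

$$E_{k+1}\le(1-\theta)E_k+\tfrac\theta{16}(S_{k+1}+S_k). \tag{16}$$

By convexity of the square,

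$$\tfrac4\theta E_{k+1}^2\le(\tfrac4\theta-4)E_k^2+\tfrac1{32}(S_{k+1}^2+S_k^2). \tag{17}$$

Write $\mathcal L^k=\mathcal L(x^k,y^k,\mu^k)$. The $p$- and $t$-steps do not increase $\mathcal L$. The $q$- and $s$-subproblems are 1-strongly convex, so these steps lower it by at least $\frac12\|\Delta y^{k+1}\|^2$ in total. The dual step raises it by $\tau E_{k+1}^2$.

Writing $\Delta x^{k+1}=\Delta y^{k+1}+(x^{k+1}-y^{k+1})-(x^k-y^k)$ shows that

$$S_{k+1}^2\le4\|\Delta y^{k+1}\|^2+3E_{k+1}^2+3E_k^2 .$$

Therefore

$$\mathcal L^{k+1}\le\mathcal L^k-\tfrac18S_{k+1}^2+\tfrac{19}8E_{k+1}^2+\tfrac38E_k^2 .$$

Adding (17) gives $\Psi^{k+1}+\frac58E_{k+1}^2+\frac1{32}S_{k+1}^2\le\Psi^k$, which implies the first inequality.

By (5), $\mu^k=(1-\tau)(x^k-y^k)-g^k$, so

$$\mathcal L^k=\phi(x^k,y^k)+\langle g^k,x^k-y^k\rangle+(\tau-\tfrac12)E_k^2 .$$

Taylor's theorem and (15) yield

$$|\mathcal L^k-F(x^k)-(\tau-\tfrac12)E_k^2|\le\tfrac L2E_k^2+(L+\epsilon)S_kE_k\le\sigma_k^2/32 .$$

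The second inequality follows from the definition of $\Psi^k$.

Finally, $\operatorname{grad}F(x^k)$ is the tangent projection of $(\nabla_x\phi+\nabla_y\phi)(x^k,x^k)$. Subtract (6), and use (15) and $\|G^k-\nabla_x\phi(x^k,y^k)\|\le2LS_k$. This gives

$$\|\operatorname{grad}F(x^k)\|\le2LE_k+(1+3L+2\epsilon)S_k\le2\sigma_k .$$

*(ii)* Since $\Psi^k\ge F(x^k)\ge0$ for $k\ge k_0$, part (i) gives $\sum\sigma_k^2<\infty$. At a limit point we thus have $\bar x=\bar y$ and $\operatorname{grad}F(\bar x)=0$. By (5) and (15), $\bar\mu=-\nabla_y\phi(\bar x,\bar x)$. These are the stationarity conditions for $\mathcal L$.

*(iii)* For a standard start, $E_0=0$ and $x^1-y^1=g^1$. Define $S_0=\frac{16}\theta\|\nabla_y\phi(x^0,x^0)\|$. By (15), inequality (16) then holds at $k=0$, and so does the descent inequality.

The function $\phi(x^0,\cdot)$ is a nonnegative quadratic whose Hessian has norm at most $L$. Hence $\|\nabla_y\phi(x^0,x^0)\|^2\le2LF(x^0)$, and

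$$\Psi^0\le(1+32L/\theta^2)F(x^0)\le2F(x^0)/\theta .$$

Summing the descent inequality gives $\sum_{k\ge1}\sigma_k^2\le64F(x^0)/\theta$. The gradient bound in (i) completes the proof. ∎

### D.3 Proof of Theorem 2

We follow the scheme of Attouch and Bolte (2009). By Theorem 1, $\Psi^k$ eventually decreases to a limit $\bar F$, and $F(x^k)\to\bar F$. Put $\psi_k=\Psi^k-\bar F$. If $\psi_k=0$ for some $k\ge k_0$, the sequence is eventually constant. Assume otherwise.

By Lemma 2, the limit points of $x^k$ form a nonempty compact set, on which $F=\bar F$. A finite cover gives (1) near this set with a single exponent $\nu$. For large $k$, Theorem 1(i) and $2\nu\ge1$ yield

$$\psi_k^\nu\le|F(x^k)-\bar F|^\nu+(4\sigma_k^2/\theta)^\nu\le C\sigma_k. \tag{18}$$

By concavity,

$$\psi_k^{1-\nu}-\psi_{k+1}^{1-\nu}\ge(1-\nu)\psi_k^{-\nu}(\psi_k-\psi_{k+1})\ge\frac{\sigma_{k+1}^2}{C'\sigma_k}.$$

Thus $2\sigma_{k+1}\le\sigma_k+C'(\psi_k^{1-\nu}-\psi_{k+1}^{1-\nu})$. Summing, and using $\sigma_k^2\le32\psi_{k-1}$, gives

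$$\sum_{j>k}\sigma_j\le\sigma_k+C'\psi_k^{1-\nu}\le C''\psi_{k-1}^{1-\nu}. \tag{19}$$

Since $\|\Delta\mu^k\|=\tau E_k$, the sequence has finite length. Its limit is stationary by Theorem 1(ii).

We may now take $\nu$ to be any exponent valid at $\bar x$. By (18) and the descent inequality, $\psi_k^{2\nu}\le C(\psi_{k-1}-\psi_k)$.

If $\nu=\frac12$, then $\psi_k$ decays geometrically. If $\nu>\frac12$, then $\psi_k^{1-2\nu}-\psi_{k-1}^{1-2\nu}$ is bounded below by a positive constant. This follows from the mean value theorem when $\psi_k\ge\psi_{k-1}/2$, and directly otherwise. Hence $\psi_k=O(k^{-1/(2\nu-1)})$. In both cases (19) gives the stated rate. ∎

### D.4 Proof of Theorem 3

With isotropic weights, $F$ is invariant under $(p_i,t_i)\mapsto(gp_i,\,gt_ig^*+a)$ for $g\in\mathbb U$ and $a\in\mathbb R^3$. The manifold $\mathcal M$ is diffeomorphic to the product of this group and the slice $\mathcal M_0=\{p_1=1,\ t_1=0\}$, and $F$ depends only on the second factor.

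It suffices to show that, for almost all measurements, every critical point of $F|_{\mathcal M_0}$ is nondegenerate. Then (1) holds with $\nu=\frac12$ at every stationary point, and Theorem 2 applies.

For fixed $x\in\mathcal M_0$, the measurements correspond diffeomorphically to

$$r_{ij}=t_j-t_i-p_it_{ij}p_i^*\in\mathbb R^3,\qquad\chi_{ij}=p_iq_{ij}p_j^*\in\mathbb U ,$$

and $F=\sum\big(w|r_{ij}|^2+2\kappa(1-\operatorname{Re}\chi_{ij})\big)$. Put $\omega=\operatorname{Im}\chi$. Vary $t_i$ additively, and vary $p_i$ by left multiplication with exponentials of pure quaternions. For $i\ne1$, the resulting derivatives are

$$2w(B^\top r)_i,\qquad-2\kappa(B^\top\omega)_i-4w\sum_{(i,j)\in\mathcal E}(t_j-t_i)\times r_{ij}. \tag{20}$$

For fixed $x$, (20) is a linear map of $(r,\omega)\in\mathbb R^{6m}$. It is onto $\mathbb R^{6(n-1)}$, because it is block triangular and the graph is connected.

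Where all $\operatorname{Re}\chi_{ij}\ne0$, the variables $(r,\omega)$ are local coordinates for the measurements. There (20) is a submersion. The transversality theorem (Guillemin and Pollack 1974) states that a regular value of a smooth family is a regular value of almost every member. So, for almost all measurements, all critical points in this open region are nondegenerate.

It remains to exclude critical points with $\operatorname{Re}\chi_e=0$ for some edge $e$. For fixed $x$, the kernel of (20) is a linear space of dimension $6m-6(n-1)$. The equation $|\omega_e|^2=1$ cuts out a proper algebraic subset of it, since it fails at the origin. The map $\chi\mapsto\omega$ is finite-to-one.

The semialgebraic set of such pairs of $x$ and measurements therefore has dimension at most $6m-1$. Here we use that dimension is at most base dimension plus maximal fibre dimension (Bochnak, Coste and Roy 1998). Projection does not increase dimension, so the corresponding measurements form a null set. ∎

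## E Proof of Theorem 4

*The data.* Choose $e$ with $\sum_f|\Pi_{ef}|=\rho$, and let $i$ be its tail. Define

$$\gamma_f=\begin{cases}-\ell,&f=e,\\0,&f\ne e\text{ leaves }i,\\ \ell\operatorname{sgn}\Pi_{ef},&\text{otherwise.}\end{cases}$$

By (4), $(\Pi\gamma)_e\ge\ell(\rho-2)$. Give edge $f$ the measurement $(1,\gamma_f\mathbf i)$.

*An invariant set.* Consider states in which all $p_j=\pm1$, all $q_j,\lambda_j$ are real, and all $t_j,s_j,z_j$ are real multiples of $\mathbf i$. We identify the latter with their coefficients. The chordal start, with $p^0=1$ and $t_1^0=0$, has this form.

At such a state, the objective of the $p_j$-subproblem on $\mathbb U$ is a constant minus $\pi_j^k\operatorname{Re}p_j$, where

$$\pi_j^k=2wq_j^k\sum_{(j,l)\in\mathcal E}\gamma_{jl}(t_l^k-s_j^k)+2\kappa\sum_{(l,j)\in\mathcal E}q_l^k+\lambda_j^k+\beta_1q_j^k+H_{1,j}p_j^k .$$

Thus $p_j^{k+1}=\operatorname{sgn}\pi_j^k$, or $p_j^{k+1}=p_j^k$ if $\pi_j^k=0$. In the other three subproblems, the remaining coordinates enter only through separate positive definite quadratic forms, so they stay zero. The set is therefore invariant.

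*A contradiction.* Suppose all increments tend to zero. Then $p^k$ eventually equals a fixed sign vector $p$. The dual updates give $q^k\to p$ and $t^k-s^k\to0$.

Identities (5) and (7) hold, after normalization, for arbitrary positive penalties. By (7), $B^\top(Bt^k-\gamma)\to0$, so $Bt^k\to\Pi\gamma$. By (5), $\lambda_i^k+\nabla_{q_i}\phi(x^k,y^k)\to0$. Hence

$$p_i\lambda_i^k\ \to\ 2w\sum_{(i,j)\in\mathcal E}\gamma_{ij}\big((\Pi\gamma)_{ij}-\gamma_{ij}\big)-2\kappa\sum_{(i,j)\in\mathcal E}(1-p_ip_j)\ \le\ -2w\ell(\Pi\gamma)_e .$$

Substituting into $\pi_i^k$ and using (2), we obtain

$$\limsup_kp_i\pi_i^k\le-4w\ell(\Pi\gamma)_e+2\kappa d+\beta_1+\|H_1\|<0 .$$

Thus $p_i^{k+1}=-p_i^k$ for all large $k$, which contradicts the constancy of $p^k$. ∎
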